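# The Costliest Target for the Stochastic Approximation Cut Algorithm, and the Largest Metropolis Acceptance Rate on a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Approximation Cut algorithm (SACut) samples a modularized Bayesian model by reweighting the rounded states of an auxiliary Metropolis chain. Its cost is governed by the number of orthotopes that this chain visits. For independent draws, the uniform target maximizes the expected number. We ask which target maximizes it for the Markov chain. For a Gaussian random walk proposal of scale $\sigma$ on any convex parameter space, we prove that the largest acceptance rate over all targets is $2Q(\sigma\sqrt\lambda)$, up to an error of $7(\lambda r^2)^{-1/3}$. Here $Q$ is the normal tail function, $\lambda$ the first Dirichlet eigenvalue and $r$ the inradius. The squared first eigenfunction attains this value, and the exponent $1/3$ is optimal. On a high-dimensional cube this determines the worst-case cost at every step size and precision. At the usual scaling, all maximizing targets share one limiting profile, and the uniform target falls short by a factor exponential in the square root of the dimension.

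## 1 Introduction

When one module of a Bayesian model is suspect, its influence on the rest can be removed by cutting feedback. With data $Y,Z$ and parameters $\theta,\varphi$, this gives the cut distribution
$$p_{cut}(\theta,\varphi)=p(\theta|Y,\varphi)\,p(\varphi|Z),$$
which is hard to sample because the normalizing constant of the first factor depends on $\varphi$ (Plummer, 2015).

Liu and Goudie (2020) proposed SACut for this problem. An auxiliary chain explores a compact space $\Theta\subset\mathbb R^d$, and its states are rounded to $\kappa$ decimal places and stored. Each new $\varphi$ then costs one likelihood evaluation per orthotope (rounding cell) visited so far. Their Theorem 1 states that, once the auxiliary chain has converged, the expected number of orthotopes is largest for the uniform target. Its proof takes the probability of missing an orthotope of mass $W$ to be $(1-W)^n$, so it concerns independent draws. A Metropolis chain reaches a new orthotope only by accepting a proposal, and the uniform target puts much of its mass where proposals leave $\Theta$. The worst case for the chain may therefore be different.

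Acceptance rates are well understood for particular families of targets. Roberts et al. (1997) found the limiting rate for smooth product densities, with steps of order $d^{-1/2}$. Neal et al. (2012) showed that discontinuous product densities need steps of order $d^{-1}$. Sherlock and Roberts (2009) treated elliptically symmetric targets, and Andrieu et al. (2024) gave lower bounds for smooth potentials. We need an upper bound over *all* targets on $\Theta$, however rough or dependent.

This is a nonlocal Cheeger problem in the sense of Mazón et al. (2019). Its small-step limit is governed by the Cheeger constant $h$. For convex sets, $2\sqrt\lambda/\pi\le h\le2\sqrt\lambda$ (Cheeger, 1970; Parini, 2017; Brasco, 2020), and high-dimensional balls approach the upper bound (Ftouhi, 2021). The closest idea to ours comes from the theory of foams. Kindler et al. (2008) and Alon and Klartag (2009) used the squared first Dirichlet eigenfunction of the cube to reduce boundary effects from order $d$ to order $\sqrt d$. These works identify the right order of magnitude. To our knowledge, the value of the maximal acceptance rate has not been determined.

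In this article, we determine it for every convex body, with an error bound of optimal order in $\lambda r^2$ (Theorem 1). The main step compares the heat flow from an arbitrary subset of $\Theta$ with a one-dimensional model. For the cube we deduce the worst-case number of orthotopes (Theorem 2) and the limiting profile of every maximizer (Theorem 3). We also show that the uniform target is again the worst case on a torus, if the grid position and run length are randomized (Theorem 4).

## 2 Main Result

The auxiliary chain moves on pairs $(\theta,i)$, where $i$ labels one of $m$ preselected values $\varphi_0^{(i)}$. Write $p_i=p(\cdot|Y,\varphi_0^{(i)})$ and $\bar p=m^{-1}\sum_ip_i$. Densities are extended by zero outside $\Theta$. Throughout, $\xi\sim N(0,I_d)$ and $Q(x)=\mathbb P(\xi_1>x)$.

**Assumption 1.** *(a) $\Theta$ is compact and convex, with non-empty interior. (b) The auxiliary chain has converged: its weights are fixed at their limits, and it is stationary with density $p_i(\theta)/m$. (c) With probability $p_{mix}>0$ it makes a Metropolis update of $\theta$ with proposal $\theta+\sigma\xi$. Otherwise it makes a Metropolis–Hastings update of $i$.*

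No regularity is assumed of the $p_i$. All proofs are in the appendix.

### 2.1 Orthotopes and Acceptance Rates

**Definition 1.** *Let $N_n$ be the number of orthotopes occupied by $n$ consecutive states. For $n\ge2$, the discovery rate is*
$$C_n=\frac{\mathbb EN_n-1}{(n-1)\,p_{mix}}.$$
*Write $C_n(p)$ for its value when every $p_i$ equals $p$, and $C_n^*$ for its supremum over all $p_1,\dots,p_m$, with $\sigma$ and $\kappa$ fixed.*

Thus $C_n$ is the expected number of new orthotopes per proposal of $\theta$. For a density $p$ on $\Theta$, define
$$a(p)=\mathbb E\int\min\{p(x),p(x+\sigma\xi)\}\,dx,\qquad b(p)=\int p(x)\max_K\mathbb P(x+\sigma\xi\in K)\,dx,$$
where $K$ ranges over the rounding cells of $\mathbb R^d$. Then $a(p)$ is the stationary acceptance rate. Let $a^*=\sup_pa(p)$.

**Lemma 1.** *We have $C_n\le a(\bar p)$ and $C_n(p)\ge a(p)-n\,b(p)/2$.*

### 2.2 The Largest Acceptance Rate

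Let $r$ be the radius of a largest ball in $\Theta$. Write $|E|$ for volume and $\operatorname{Per}(E)$ for perimeter, and set
$$\lambda=\min_{f\in H_0^1(\operatorname{int}\Theta)\setminus\{0\}}\frac{\int|\nabla f|^2}{\int f^2},\qquad h=\inf_{E\subset\Theta,\ |E|>0}\frac{\operatorname{Per}(E)}{|E|}.$$
Let $\psi\ge0$ be the minimizer for $\lambda$ with $\int\psi^2=1$. We call $\psi^2$ the *ground-state density*. It has the least Fisher information, $4\lambda$, of any density supported on $\Theta$, and in one dimension it is the asymptotically least favourable prior of Bickel (1981).

**Lemma 2.** *$a(\psi^2)\ge2Q(\sigma\sqrt\lambda)$.*

The right side is the limiting formula of Roberts et al. (1997) at Fisher information $4\lambda$. The substance of our result is that no other target does appreciably better. This takes two steps.

**Lemma 3 (Heat Flow Comparison).** *The quantity $a^*$ is non-increasing in $\sigma$, and*
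$$a^*\le2Q(\sigma h/2)+\frac{\sigma^2h}{4r}.$$

**Lemma 4.** *$1-6.5\,(\lambda r^2)^{-1/3}\le h^2/(4\lambda)\le1$.*

Combining the four lemmas gives the following theorem.

**Theorem 1.** *Given Assumption 1, for every dimension $d$ and every $\sigma>0$,*
$$2Q(\sigma\sqrt\lambda)\le a(\psi^2)\le a^*\le2Q(\sigma\sqrt\lambda)+7(\lambda r^2)^{-1/3}.\tag{1}$$
*Consequently, with $\beta=\{1-2Q(10^{-\kappa}/(2\sigma))\}^d$,*
$$2Q(\sigma\sqrt\lambda)-\frac{n\beta}2\le C_n(\psi^2)\le C_n^*\le2Q(\sigma\sqrt\lambda)+7(\lambda r^2)^{-1/3}.\tag{2}$$

If $10^{-\kappa}\le2\sigma$, then $\beta\le0.69^d$. Section 4 shows that $\lambda r^2\ge d/4$ for every isotropic convex body, and that the exponent $1/3$ cannot be increased.

## 3 Properties of the Worst Case

### 3.1 The Cube

For $\Theta=[0,1]^d$ we have $\lambda=\pi^2d$, $r=1/2$ and $\psi^2(\theta)=\prod_k2\sin^2(\pi\theta_k)$. Here no relation between $\kappa$ and $\sigma$ is needed.

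**Theorem 2.** *Let $\Theta=[0,1]^d$. For all $\sigma>0$, integers $\kappa\ge0$ and $n\ge2$,*
$$\left|C_n^*-2Q(\pi\sigma\sqrt d)\right|\le6d^{-1/3}+n\exp(-0.06\,d^{1/6}).$$
*If $\sigma\le0.2$, then also*
$$C_n(\psi^2)\ge2Q(\pi\sigma\sqrt d)-\frac n2e^{-0.3\sigma d},\qquad C_n(\mathrm{uniform})\le e^{-0.69\sigma d}.$$

At the usual scaling, the $\sin^2$ profile is forced, even among targets with arbitrary dependence.

**Theorem 3.** *Let $\Theta=[0,1]^d$ and $\sigma=\ell/\sqrt d$, with $\ell>0$ fixed. Consider any sequence of models for which $C_n\to2Q(\pi\ell)$ as $d\to\infty$, where $n$, $m$ and $\kappa$ may vary with $d$. If $\theta\sim\bar p$, then $d^{-1}\sum_k\delta_{\theta_k}$ converges weakly, in probability, to the law with density $2\sin^2(\pi x)$ on $[0,1]$.*

### 3.2 A Space Without Boundary

The conclusion of Liu and Goudie (2020) survives for the Markov chain, in the following form, when there is no boundary.

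**Theorem 4.** *Replace Assumption 1(a) by $\Theta=(\mathbb R/\mathbb Z)^d$. Let $\kappa\ge0$ be an integer, and translate the grid by an independent uniform vector. Let $T$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $n$. Then the uniform target maximizes $\mathbb EN_T$. Moreover, $\mathbb EN_n$ is at most $e/(e-1)$ times its value for the uniform target.*

## 4 Illustrative Examples

### 4.1 The Cube at the Usual Scaling

Take $\sigma=\ell/\sqrt d$ and $n\le e^{\ell\sqrt d/4}$. By Theorems 1 and 2, as $d\to\infty$,
$$\mathbb EN_n=\begin{cases}1+o(1)&\text{for the uniform target,}\\ 1+(n-1)\,p_{mix}\{2Q(\pi\ell)+o(1)\}&\text{for the ground-state density.}\end{cases}$$
With $\pi\ell=1.19$, the ground-state density accepts at least $23.4\%$ of proposals in every dimension. The uniform target accepts a fraction $\{\mathbb E(1-\sigma|\xi_1|)_+\}^d$. This is about $0.046$ for $d=100$ and $7\times10^{-5}$ for $d=1000$.

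### 4.2 The Ball and Optimality of the Exponent

Let $\Theta$ be the unit ball and $\sigma=2/d$. Then $\sqrt\lambda$ is the first positive zero of the Bessel function $J_{d/2-1}$. It equals $d/2+cd^{1/3}+O(1)$ for a constant $c>0$ (Tricomi, 1949). Hence, for some $c'>0$,
$$2Q(\sigma\sqrt\lambda)=2Q(1)-c'd^{-2/3}+O(d^{-1}).$$

Let $X$ be uniform on $\Theta$. Two unit balls intersect in two equal caps, so
$$a(\mathrm{uniform})=2\,\mathbb P(X_1\ge\sigma|\xi|/2)=2\,\mathbb P(\sqrt{d+2}\,X_1\ge S),\qquad S=|\xi|\sqrt{d+2}/d.$$
The variable $X_1$ is distributed as a coordinate of a uniform point on the unit sphere of $\mathbb R^{d+2}$. Thus $\sqrt{d+2}\,X_1$ is within $O(d^{-1})$ of $N(0,1)$ in total variation (Diaconis and Freedman, 1987). Both $\mathbb E(S-1)$ and $\mathbb E(S-1)^2$ are $O(d^{-1})$, so Taylor's theorem gives $a(\mathrm{uniform})=2Q(1)+O(d^{-1})$.

Therefore $a^*-2Q(\sigma\sqrt\lambda)$ is at least of order $d^{-2/3}$, which is the order of $(\lambda r^2)^{-1/3}$.

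### 4.3 Isotropic Convex Bodies

Suppose the uniform law on $\Theta$ has identity covariance. Then $r\ge1$ (Kannan et al., 1995). The entropy $H$ of $\psi^2$ satisfies $H\le\log|\Theta|\le\frac d2\log(2\pi e)$. Stam's (1959) inequality $Ie^{2H/d}\ge2\pi ed$, with Fisher information $I=4\lambda$, gives $\lambda\ge d/4$.

The error in (1) is thus at most $12d^{-1/3}$. Every convex parameter space can be put in this position by an affine reparameterization.

## 5 Conclusion

We have shown that, on a convex parameter space with $\lambda r^2$ large, the largest Metropolis acceptance rate is a universal function of $\sigma\sqrt\lambda$ and is asymptotically attained by the ground-state density. This identifies the worst-case cost of SACut at a given proposal scale, which the uniform target can greatly understate.

The constants are not optimized, and the upper bound in (1) is uninformative when $\lambda r^2$ is moderate. We have not identified the exact maximizer in that case. Our lower bounds on $C_n$ concern runs short enough that revisits are rare, and the initial adaptive phase of the auxiliary chain is not covered. We do not know whether the factor $e/(e-1)$ in Theorem 4 can be removed.

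## Appendix: Proofs of the Main Text

Write $\gamma_s$ for the $N(0,s)$ density. For every $s>0$ and $y\ge0$,
$$y\gamma_s(y)\le(2\pi e)^{-1/2}<1/4.\tag{3}$$
Let $B$ be the closed unit ball. In A.3 and A.4 we choose the origin so that $rB\subset\Theta$.

### A.1 Proof of Lemma 1

A new orthotope can be entered only by an accepted proposal of $\theta$. Each of the $n-1$ transitions is such a move with probability $p_{mix}m^{-1}\sum_ia(p_i)$. This is at most $p_{mix}a(\bar p)$, because the minimum is a concave function.

Now let every $p_i$ equal $p$. Before the $j$th transition, at most $j$ orthotopes have been visited. By stationarity, this transition proposes a new value of $\theta$ in one of them with probability at most $j\,p_{mix}b(p)$. Every other accepted proposal adds an orthotope. Summing over $j=1,\dots,n-1$ gives the lower bound. ∎

### A.2 Proof of Lemma 2

Let $\nu(d\omega)=d\omega/\{\pi(1+\omega^2)\}$ be the Cauchy law. For $u,v>0$,
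$$\min(u^2,v^2)=uv\,e^{-|\log u-\log v|}=\int u^{1+\mathrm i\omega}v^{1-\mathrm i\omega}\,\nu(d\omega).$$
The outer identity extends to $u,v\ge0$ with $0^{1\pm\mathrm i\omega}=0$.

The map $u\mapsto u^{1+\mathrm i\omega}$ is Lipschitz on $[0,\infty)$ with constant $(1+\omega^2)^{1/2}$. So $f_\omega=\psi^{1+\mathrm i\omega}$ lies in $H^1(\mathbb R^d)$, with $\|f_\omega\|_2=1$ and $\|\nabla f_\omega\|_2^2\le(1+\omega^2)\lambda$. By Plancherel's theorem and Jensen's inequality,
$$\mathbb E\int f_\omega(x)\overline{f_\omega(x+\sigma\xi)}\,dx=\int|\hat f_\omega(k)|^2e^{-\sigma^2|k|^2/2}\,dk\ge e^{-\sigma^2\lambda(1+\omega^2)/2}.$$
Fubini's theorem applies because $|f_\omega|=\psi\in L^2$. It gives $a(\psi^2)\ge F(\sigma\sqrt\lambda)$, where
$$F(y)=\int e^{-y^2(1+\omega^2)/2}\,\nu(d\omega).$$
Finally $F(0)=1$ and $F'(y)=-2\gamma_1(y)$ for $y>0$. Hence $F=2Q$, which is a form of Craig's (1991) formula. ∎

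### A.3 Proof of Lemma 3

The argument is in the spirit of parabolic symmetrization (Bandle, 1976) and uses the normal quantile transform of Bakry and Ledoux (1996). We build a functional that would be conserved by the heat flow from a half-line under the measure $e^{hx}dx$, and show that it can barely increase for subsets of $\Theta$.

**Reduction to sets.** Put $t=\sigma^2$. For measurable $A\subset\Theta$, let $u_s^A(x)=\mathbb P(x+\sqrt s\,\xi\in A)$. The layer-cake formula and the symmetry of the heat semigroup give
$$a(p)=\int_0^\infty\big\|u_{t/2}^{\{p>c\}}\big\|_2^2\,dc,\qquad\int_0^\infty|\{p>c\}|\,dc=1.$$
The semigroup contracts $L^2$, which proves the monotonicity in $\sigma$. Fix $A$ with $|A|>0$ and write $u_s=u_s^A$. It remains to prove
$$\int u_{t/2}^2\le\Big\{2Q(\sigma h/2)+\frac{th}{4r}\Big\}|A|.\tag{4}$$

**Level sets.** Since $0<u_s<1$, the equation $u_s=Q(D_s/\sqrt s)$ defines a smooth function $D_s$ on $\mathbb R^d$. Let $V_s(z)$ and $S_s(z)$ be the volume and perimeter of $\{D_s<z\}$.

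If $x$ is at distance $y>0$ from $\Theta$, then $\Theta$ lies in a half-space at distance $y$ from $x$. So $u_s(x)\le Q(y/\sqrt s)$, that is, $D_s(x)\ge y$. Hence
$$\{D_s<z\}\subset\Theta+z_+B\subset(1+z_+/r)\Theta.$$
The definition of $h$ and scaling now give
$$S_s(z)\ge\frac{hV_s(z)}{1+z_+/r}\ge h\Big(1-\frac{z_+}r\Big)V_s(z).\tag{5}$$
Also, by Fubini's theorem,
$$\int\gamma_s(z)V_s(z)\,dz=\int u_s=|A|.\tag{6}$$

**The functional.** For $0<s\le t/2$, define
$$G_s(z)=2Q\Big(\frac{z+h(t/2-s)}{\sqrt{t-s}}\Big),\qquad g_s=-G_s',\qquad k_s=g_s\gamma_s.$$
Define $\Psi_s$ on $[0,1]$ by $\Psi_s(0)=0$ and $\Psi_s'(Q(z/\sqrt s))=G_s(z)$, and put
$$J(s)=\int\Psi_s(u_s(x))\,dx.$$
We have $\Psi_{t/2}'(\eta)=2\eta$, so $J(t/2)$ is the left side of (4).

Since $0\le\Psi_s'\le2$,
$$\big|J(s)-\Psi_s(1)|A|\big|\le2\|u_s-\mathbf 1_A\|_1\to0\quad\text{as }s\to0.$$
For each $\eta\in(0,1)$ we have $\Psi_s'(\eta)\to2Q(\sigma h/2)$. Therefore $J(0+)=2Q(\sigma h/2)|A|$.

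**Its derivative.** Write $\eta=Q(z/\sqrt s)$. Then $\Psi_s''(\eta)=g_s(z)/\gamma_s(z)$. At fixed $z$ we have $\partial_sG_s=\frac12g_s'+hg_s$, and at fixed $\eta$ we have $\partial_sz=z/(2s)$. Using $\gamma_s'=-z\gamma_s/s$, we obtain
$$\gamma_s(z)\,\partial_s\Psi_s'(\eta)=\gamma_s\Big(\frac12g_s'+hg_s-\frac z{2s}g_s\Big)=\frac12k_s'(z)+hk_s(z).$$
Integrating over $(z,\infty)$ gives
$$\partial_s\Psi_s(\eta)=-\frac12k_s(z)+h\int_z^\infty k_s.$$

Locally uniformly in $s>0$, the functions $\Psi_s'$ and $\partial_s\Psi_s'$ are bounded, and $u_s$ and its derivatives have Gaussian decay. We may therefore differentiate $J$ under the integral and integrate by parts. Since $\partial_su_s=\frac12\Delta u_s$ and $\nabla u_s=-\gamma_s(D_s)\nabla D_s$,
$$\begin{aligned}J'(s)&=\int\Big\{h\int_{D_s(x)}^\infty k_s-\frac12k_s(D_s)\big(1+|\nabla D_s|^2\big)\Big\}\,dx\\&\le\int\Big\{h\int_{D_s(x)}^\infty k_s-k_s(D_s)|\nabla D_s|\Big\}\,dx\\&=\int k_s(z)\{hV_s(z)-S_s(z)\}\,dz\\&\le\frac hr\int z_+g_s(z)\,\gamma_s(z)V_s(z)\,dz.\end{aligned}$$
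The third line uses Fubini's theorem and the coarea formula, and the fourth uses (5).

Now $g_s(z)=2\gamma_{t-s}(y)$ with $y=z+h(t/2-s)\ge z$. So (3) gives $z_+g_s(z)\le1/2$, and (6) gives $J'(s)\le h|A|/(2r)$. Integrating over $(0,t/2)$ proves (4). ∎

### A.4 Proof of Lemma 4

The upper bound is Cheeger's inequality. For the lower bound we use a volume-growth test function, as in Brooks (1981).

The infimum defining $h$ is attained by a convex set $E\subset\Theta$ (Alter and Caselles, 2009; for $d=1$, take $E=\Theta$). Fix $\varepsilon\in(0,1)$, and put $E'=(1-\varepsilon)E$ and $W(z)=|E'+zB|$. By Steiner's formula, $W'(z)=\operatorname{Per}(E'+zB)$. For $0\le z\le\varepsilon r$,
$$h\le\frac{W'(z)}{W(z)}\le\frac{W'(0)}{W(0)}=\frac h{1-\varepsilon}.$$
The first inequality holds because $E'+\varepsilon rB\subset\Theta$. The second holds because $W$ is log-concave, by the Brunn–Minkowski inequality.

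Set
$$y(x)=\log\frac{W(\operatorname{dist}(x,E'))}{W(0)},\qquad\Lambda=\log\frac{W(\varepsilon r)}{W(0)}\ge h\varepsilon r.$$
On the shell $\{0<y<\Lambda\}$ we have $|\nabla y|\le h/(1-\varepsilon)$, and $y$ maps Lebesgue measure to $W(0)e^y\,dy$. Let $f=e^{-y/2}\sin(\pi y/\Lambda)$ on the shell and $f=0$ elsewhere. This function is Lipschitz and vanishes outside $\Theta$. It satisfies
$$\int f^2=\frac{W(0)\Lambda}2,\qquad\int|\nabla f|^2\le\frac{h^2}{(1-\varepsilon)^2}\,\frac{W(0)\Lambda}2\Big(\frac14+\frac{\pi^2}{\Lambda^2}\Big).$$
Thus $(1-\varepsilon)^2\lambda\le h^2/4+\pi^2/(\varepsilon r)^2$, and so
$$\frac{h^2}{4\lambda}\ge1-2\varepsilon-\frac{\pi^2}{\varepsilon^2\lambda r^2}.$$
This is trivially true for $\varepsilon\ge1$ as well. Take $\varepsilon=\{\pi^2/(\lambda r^2)\}^{1/3}$ and note that $3\pi^{2/3}<6.5$. ∎

### A.5 Proof of Theorem 1

By Lemma 2, only the last inequality of (1) needs proof. Put $\tau=(\lambda r^2)^{-1/3}$, $\rho=h/(2\sqrt\lambda)$ and $x=\sigma\sqrt\lambda$. We may assume $\tau<1/7$, since $a^*\le1$. Lemma 3 and $\rho\le1$ give
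$$a^*\le2Q(\rho x)+x^2\tau^{3/2}/2.$$
By (3), Lemma 4 and the convexity of $-\log(1-6.5\tau)$ on $[0,1/7]$,
$$2Q(\rho x)-2Q(x)\le\tfrac14\log\rho^{-2}\le\tfrac74\tau\log14<5\tau.$$

Let $x_0^2=2\log(1/\tau)$. If $x\le x_0$, then $x^2\tau^{3/2}/2\le\tau^{3/2}\log(1/\tau)<\tau$, so $a^*\le2Q(x)+6\tau$. If $x>x_0$, monotonicity in $\sigma$ gives
$$a^*\le2Q(x_0)+6\tau\le e^{-x_0^2/2}+6\tau=7\tau.$$
This proves (1).

Among intervals of a given length, the centred one has the largest normal probability. Hence $b(p)\le\beta$, and Lemma 1 gives (2). ∎

### A.6 Proof of Theorem 2

The upper bound on $C_n^*$ follows from (2), since $7(\pi^2/4)^{-1/3}<6$.

For every $\kappa\ge0$ there is a rounding threshold $q\in[0.5,0.55]$. For $0<L\le1$, let $p_L$ be the ground-state density of the subcube $\{q+L([0,1]-q)\}^d$. Lemma 2, applied to this subcube, gives $a(p_L)\ge2Q(\pi\sigma\sqrt d/L)$.

Put $s=\min(\sigma/L,0.2)$. Under $p_L$ the coordinates are independent. Each lies within $sL\le\sigma$ of $q$ with probability at least $2s$, because $2\sin^2(\pi x)\ge1$ on $[0.25,0.75]$. From such a position, the proposed coordinate falls on each side of $q$ with probability at least $Q(1)>0.15$. It therefore falls in any given rounding interval with probability at most $0.85$.

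The maximum in the definition of $b$ factorizes over coordinates, so $b(p_L)\le(1-0.3s)^d$. By Lemma 1,
$$C_n(p_L)\ge2Q(\pi\sigma\sqrt d/L)-\frac n2e^{-0.3sd}.\tag{7}$$
Taking $L=1$ gives the bound for $\psi^2$.

For the lower bound on $C_n^*$, take $L=\min(1,\sigma d^{5/6})$. Then $sd\ge0.2d^{1/6}$. The first term of (7) is either $2Q(\pi\sigma\sqrt d)$ or $2Q(\pi d^{-1/3})\ge1-3d^{-1/3}$, and both cases suffice. If full support is required, add an arbitrarily small uniform component to $p_L$; both $a$ and $b$ are continuous in $L^1$.

Finally, for $\sigma\le0.2$,
$$a(\mathrm{uniform})=\{\mathbb E(1-\sigma|\xi_1|)_+\}^d\le\big(1-\sigma\sqrt{2/\pi}+\sigma^2/2\big)^d\le e^{-0.69\sigma d},$$
and Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 3

Let $\mathcal P$ be the space of probability measures on $[0,1]$ with the Wasserstein distance $W_1$. It is compact. Let $\mu_*$ be the $\sin^2$ law, and write $\mu_x=d^{-1}\sum_k\delta_{x_k}$. We extend $a$ to non-negative integrable functions by the same formula.

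**Test functions.** We use Theorem 4.2 of Huber (1981). It states that the supremum of $\mu(v')^2/\mu(v^2)$, over $v\in C_c^1(\mathbb R)$ with $\mu(v^2)>0$, is finite exactly when $\mu$ has an absolutely continuous density $f$ on $\mathbb R$ with finite Fisher information. The supremum then equals that information.

If $\mu\in\mathcal P$ and the supremum is at most $4\pi^2$, then $\sqrt f\in H_0^1(0,1)$ has Rayleigh quotient at most $\pi^2$. This forces $\mu=\mu_*$. So, after smoothing and a possible change of sign, every $\mu\ne\mu_*$ admits $v\in C_c^\infty(\mathbb R)$ with $-\mu(v')>2\pi\mu(v^2)^{1/2}>0$.

Fix $\varepsilon>0$ and put $U_0=\{\mu:W_1(\mu,\mu_*)<\varepsilon\}$. By compactness, there are $c>0$ and $v_1,\dots,v_M$ such that $U_0$ and the open sets
$$U_j=\{\mu:\ \mu(v_j^2)>c,\ \ -\mu(v_j')>2(\pi+c)\,\mu(v_j^2)^{1/2}\},\qquad1\le j\le M,$$
cover $\mathcal P$.

**Localization.** Take a Lipschitz partition of unity $\chi_0,\dots,\chi_M$ on $\mathcal P$, with $\chi_j=0$ outside $U_j$. Put $f_j(x)=\bar p(x)\chi_j(\mu_x)$. For $x,y\in\Theta$,
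$$\min\{\bar p(x),\bar p(y)\}\le\sum_j\min\{f_j(x),f_j(y)\}+\bar p(x)\sum_j|\chi_j(\mu_x)-\chi_j(\mu_y)|.$$
Since $W_1(\mu_x,\mu_y)\le\|x-y\|_1/d$, it follows that $a(\bar p)\le\sum_ja(f_j)+O(\sigma)$.

**The pieces with $j\ge1$.** Let $F(x)=\sum_k\int_0^{x_k}v_j$. We have
$$\min\{f_j(x),f_j(y)\}\le f_j(x)\mathbf 1_{\{F(y)\ge F(x)\}}+f_j(y)\mathbf 1_{\{F(x)\ge F(y)\}}.$$
By the symmetry of the proposal,
$$a(f_j)\le2\int f_j(x)\,\mathbb P\{F(x+\sigma\xi)\ge F(x)\}\,dx.$$
Taylor's theorem gives
$$F(x+\sigma\xi)-F(x)=\sigma\sum_kv_j(x_k)\xi_k+\frac{\ell^2}2\mu_x(v_j')+R.$$
Here $\mathbb E|R|=O(d^{-1/2})$ uniformly in $x$, because the centred quadratic term has variance $O(d\sigma^4)$ and the cubic remainder has mean absolute value $O(d\sigma^3)$.

The first term is exactly $N(0,\ell^2\mu_x(v_j^2))$. Thus, uniformly over $\mu_x\in U_j$, the probability above is at most $Q((\pi+c)\ell)+o(1)$.

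**Conclusion.** Put $w=\int f_0$. Bounding $a(f_0)\le wa^*$ by Theorem 1, we obtain
$$C_n\le a(\bar p)\le2wQ(\pi\ell)+2(1-w)Q((\pi+c)\ell)+o(1).$$
The hypothesis forces $w\to1$. Since $w\le\mathbb P(\mu_\theta\in U_0)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.8 Proof of Theorem 4

We average the Dirichlet principle over translations, in the spirit of the concavity of effective conductance (Shannon and Hagelbarger, 1956).

The auxiliary chain $(X_j)$ has a kernel $P$ that is reversible with respect to its stationary law $\Pi$. Put $z=1-1/n$ and $\mathcal E(f,g)=\langle f,(I-zP)g\rangle_\Pi$, so that
$$\mathcal E(f,f)=(1-z)\Pi(f^2)+\frac z2\,\mathbb E\{f(X_2)-f(X_1)\}^2.$$

For a set $A$, let $u(x)=\mathbb E_xz^H$, where $H\ge0$ is the number of steps needed to reach $A$. Then $\Pi(u)$ is the probability that one of $X_1,\dots,X_T$ lies in $A$. We have $u=1$ on $A$ and $(I-zP)u=0$ off $A$. So $\mathcal E(f-u,u)=0$ for every bounded $f$ equal to $1$ on $A$. Applying this to the constant $1$ and to a general such $f$ gives
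$$(1-z)\Pi(u)=\mathcal E(u,u)\le\mathcal E(f,f).\tag{8}$$

Fix an orthotope $K$. Let $v$ be the function $u$ for the uniform target and $A=\{\theta\in K\}$; it depends only on $\theta$. For a general target, apply (8) with $A=\{\theta\in y+K\}$ and $f=v(\theta-y)$. Integrating over $y$ in the torus yields
$$(1-z)|K|\,\mathbb EN_T\le(1-z)\|v\|_2^2+\frac z2\,\mathbb E\|v(\cdot+\Delta)-v\|_2^2,$$
where $\Delta$ is one stationary increment of $\theta$.

This increment is either the proposed step or zero. Hence the last expectation is at most $p_{mix}\mathbb E\|v(\cdot+\sigma\xi)-v\|_2^2$. For the uniform target, both inequalities are equalities. This proves the first claim.

By stationarity, the probability that state $j$ occupies a new orthotope is non-increasing in $j$. So $j\mapsto\mathbb EN_j$ is concave and non-decreasing, with $N_0=0$. For every target, therefore,
$$(1-e^{-1})\,\mathbb EN_n\le\mathbb E\min(T/n,1)\,\mathbb EN_n\le\mathbb EN_T\le\mathbb EN_n.$$
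Use the lower bound for the given target and the upper bound for the uniform target. ∎
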